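# Learning Curves for SGD under the Best Data Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Scaling laws for stochastic gradient descent (SGD) are derived for randomly ordered data. We determine how far the order alone can move them. We study linear regression on Gaussian features with eigenvalues $j^{-b}$ and task spectrum $j^{-a}$. Plain SGD with a fixed learning rate uses each of $T$ i.i.d. examples exactly once, in $t=T^\theta$ minibatches. Random order leaves an expected test loss of order at least $t^{-(a-1)/b}$. We prove that the best order gives $T^{-\min(a-1,\,2b-\theta)+o(1)}$. At batch size one, this multiplies the scaling exponent by $b$. Large batches lose nothing in the exponent: slightly more than $\log T$ steps match the best predictor in the span of the data, and hence any number of passes. The order can be found in polynomial time without knowing the target. We also determine the trade-off between final test loss and accumulated training loss, and attain the minimax rate under label noise.

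## 1 Introduction

Bordelon and Pehlevan (2022) expressed the expected test loss of SGD on Gaussian features in terms of the feature spectrum, the task spectrum, the learning rate and the batch size. They drew two conclusions. The spectra set the exponent of the learning curve, and small batches make the best use of a fixed number of examples. Both conclusions assume that every batch comes from the same distribution, and they proposed curriculum learning as a next step.

Their recursion can evaluate a given curriculum. It does not tell us what the best curriculum achieves, so it leaves open whether these conclusions describe SGD itself or only random shuffling. We settle this question for power law spectra. Our curricula may only permute a given sample. They cannot drop, repeat, reweight or relabel an example, and they cannot change the optimizer.

### 1.1 Our Contributions

- We find the exponent of the best order at every batch size that leaves $t\gg\log T$ steps (Theorem 1). The lower bound holds even against a teacher who knows the target and picks the examples from a polynomially larger pool.
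- We show that one ordered pass with large batches has the exponent of the best linear combination of the training features. The number of steps needed is logarithmic up to a $\log\log T$ factor, unless the target is very smooth (Theorem 2).
- We give the optimal exponent under a budget on the accumulated training loss (Theorem 3). On hard tasks, an order can improve the exponent only by making training worse along the way.
- With label noise, one ordered pass at a fixed learning rate reaches the minimax exponent (Theorem 4).

## 2 Related Work

Power law rates for randomly sampled SGD were obtained by Berthier et al. (2020), Varre et al. (2021), Velikanov et al. (2023) and Paquette et al. (2024). Ma et al. (2018) identified a critical batch size beyond which examples are wasted. Bordelon and Mori (2026) and Wang et al. (2026) optimize learning rate and batch size schedules, still under random sampling. Multiple passes are known to help on hard problems (Pillaud-Vivien et al., 2018). The exponent $\min(a-1,2b)$ is familiar from noiseless kernel regression (Bordelon et al., 2020; Cui et al., 2021).

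A second line of work seeks good permutations for minimizing a training objective over many epochs (Rajput et al., 2022; Lu et al., 2022). De Sa et al. (2026) show that, on isotropic Gaussian data, standard shuffling schemes share one exponent and differ in their constants. Shumailov et al. (2021) demonstrate that an adversary can manipulate a model through order alone. We study the test loss after one pass, optimized over all permutations.

Curriculum learning (Bengio et al., 2009) has been analyzed for convex losses (Weinshall and Amir, 2018), and its measured benefits are often small (Wu et al., 2021). Sorscher et al. (2022) show that pruning can improve scaling in the number of retained examples. The idea of steering SGD by choosing its examples comes from iterative machine teaching (Liu et al., 2017), where the teacher knows the target.

The closest work is that of Zhang and Du (2025). They obtain a factor $b$ in the exponent for an idealized oracle that directly rescales the unlearned part of the spectrum, and they note that practical pruning cannot implement it. We realize this factor with an actual permutation and prove matching lower bounds.

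## 3 Problem Definition and Setup

We work in the eigenbasis of the feature covariance $\Sigma=\mathrm{diag}(\lambda_1\ge\lambda_2\ge\dots)$. An example consists of $\psi\sim\mathcal N(0,\Sigma)$ and $y=\langle w^*,\psi\rangle+\xi$, with independent noise $\xi\sim\mathcal N(0,\sigma^2)$. The target $w^*=(v_j)$ and the spectrum satisfy

$$\lambda_j\asymp j^{-b},\qquad \lambda_jv_j^2\asymp j^{-a},\qquad a,b>1,\qquad \beta:=\frac{a-1}{b}.$$

The excess test loss is $L(w)=\|w-w^*\|_\Sigma^2$, where $\|x\|_\Sigma^2=\sum_j\lambda_jx_j^2$. The Euclidean norm $\|w^*\|$ may be infinite, but the series defining $y$ converges almost surely. We call a task *hard* if $\beta<1$.

We draw $T=tm$ i.i.d. examples. An *order* $\pi$ arranges them in $t$ successive batches of size $m$. Starting from $w_0=0$, SGD performs

$$w_{s+1}=w_s-\frac\eta m\sum_{\mu=1}^m r_{s,\mu}\psi_{s,\mu},\qquad r_{s,\mu}=\langle w_s,\psi_{s,\mu}\rangle-y_{s,\mu}.$$

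The learning rate is any constant with $0<\eta\,\mathrm{Tr}\,\Sigma\le1/4$. We track the final test loss and the accumulated training loss,

$$L(\pi)=L(w_t),\qquad S(\pi)=\frac1m\sum_{s<t}\sum_{\mu=1}^m r_{s,\mu}^2 .$$

All limits are taken as $T\to\infty$ with $t=T^{\theta+o(1)}$ for some $\theta\in[0,1]$. We write $X\prec Y$, or $Y\succ X$, if $\mathbb P(X>T^cY)\to0$ for every $c>0$. For a random quantity, $X=T^{-\gamma+o(1)}$ means $T^{-\gamma}\prec X\prec T^{-\gamma}$. The symbols $\lesssim$ and $\asymp$ hide constants independent of $T$, and $\preceq$ is the semidefinite order.

For random order, Jensen's inequality gives the baseline

$$\mathbb E L\ge\sum_j\lambda_jv_j^2(1-\eta\lambda_j)^{2t}\asymp t^{-\beta}.\tag{1}$$

## 4 Analytic Formulae for Optimal Learning Curves

### 4.1 Noise Free Problems

**Theorem 1.** *Let $\sigma=0$ and $t/\log T\to\infty$. Then*

$$\min_\pi L(\pi)=T^{-\gamma_0+o(1)},\qquad \gamma_0=\min(a-1,\;2b-\theta).$$

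*For each $c>0$, a randomized procedure finds an order with $L(\pi)\prec T^{-\gamma_0+c}$. It is given $\Sigma$, $a$ and the labelled sample, and needs polynomially many operations beyond running SGD. The lower bound remains true if the $T$ examples may be chosen freely, without repetition, from an i.i.d. pool of size $T^K$, for any fixed $K\ge1$.*

*Proof.* The complete proof is in Appendices A–D, and we outline the construction here. By postponing some examples, we can give a stretch of training a feature covariance $\Gamma\preceq\Sigma$ of our choice. This cannot increase any eigenvalue, but it can couple modes.

Suppose the error is very large along one mode $B$. Then a rank-one change of $\Sigma$ makes the error on modes $B,\dots,k$ an eigenvector with eigenvalue $\lambda_B/4$. All these modes are now learned at nearly the speed of mode $B$, and $k$ can be almost as large as $T$.

The order therefore has four phases:

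1. It amplifies the error in the top mode.
2. It transfers that error to a suitable mode $B$.
3. It estimates the error from the labels.
4. It contracts the error through the coupling above.

The postponed examples come afterwards, when they can do little harm. ∎

The theorem has two immediate consequences.

- The order changes the exponent for every pair $a,b>1$, since $\gamma_0$ exceeds the exponent of random order.
- Large batches carry no penalty. The exponent $\theta\beta$ in (1) tends to zero as batches grow, whereas $\gamma_0$ stays constant or increases. The advantage of small batches at a fixed sample budget is a consequence of random order.

#### 4.1.1 Special Case 1: Batch Size One

For $m=1$, random order has the exponent $\min(\beta,2-1/b)$ (Berthier et al., 2020; Varre et al., 2021; Velikanov et al., 2023). Theorem 1 gives

$$\min(a-1,\,2b-1)=b\cdot\min(\beta,\,2-1/b).$$

The best order thus multiplies the exponent by exactly $b$, whether the random-order curve is limited by the target or by gradient noise.

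#### 4.1.2 Special Case 2: Logarithmically Many Steps

For $\theta=0$, Theorem 1 gives the exponent $\min(a-1,2b)$ as soon as $t/\log T\to\infty$. The exponent cannot be improved, and the number of steps is nearly minimal.

**Theorem 2.** *Let $\sigma=0$.*

*(i) The infimum of $L(w)$ over the span of the $T$ feature vectors is $T^{-\min(a-1,2b)+o(1)}$.*

*(ii) If $\beta<2$ and $t=o(\log T/\log\log T)$, then $\min_\pi L(\pi)\succ1$.*

The span contains every kernel ridge estimator. It also contains every iterate of SGD, with any number of passes, any schedule and any momentum. One ordered pass matches the best exponent among all of them.

### 4.2 Arbitrary Training Loss Budgets: The General Solution

Our construction increases the training loss on purpose. Under random order, $\mathbb ES$ is $t^{(1-\beta)_+}$ up to logarithms. The next theorem gives the value of every larger budget.

**Theorem 3.** *Let $\sigma=0$, $t/\log T\to\infty$ and $\rho>\theta(1-\beta)_+$. Then*

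$$\min\{L(\pi):S(\pi)\le T^\rho\}=T^{-\gamma(\rho)+o(1)},\qquad \gamma(\rho)=\min\left\{\frac{(\theta+\rho)\beta}{(2-\beta)_+},\;a-1,\;2b-\theta\right\},$$

*where the first entry is $+\infty$ for $\beta\ge2$. The statements of Theorem 1 about computation and pools also hold here.*

- On hard tasks, $\gamma(\rho)\to\theta\beta$ as $\rho\downarrow\theta(1-\beta)$. No order improves the exponent while accumulating only as much training loss as random order.
- On hard tasks, an improvement also requires steps that overshoot. If every batch covariance has operator norm at most $1/\eta$, then $L(\pi)\succ t^{-\beta}$ (Appendix D). Gaussian features are unbounded, so batches that violate this condition can be assembled at any fixed $\eta$.

### 4.3 Noise Corrupted Problems

**Theorem 4.** *Let $\sigma>0$ be fixed, $t/\log T\to\infty$ and $\theta\le1/a$. For each $c>0$, the procedure of Theorem 1, given also $\sigma$, finds an order with*

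$$L(\pi)\prec T^{-(a-1)/a+c}.$$

This is the usual minimax exponent for this smoothness (cf. Caponnetto and De Vito, 2007; Pillaud-Vivien et al., 2018). When $a<b$, inequality (1) shows that the expected loss of a randomly ordered pass misses it at every batch size. The proof is in Appendix C.

## 5 Conclusion

For Gaussian power law features, the gap in exponent between one pass of SGD and unlimited training can be closed by reordering the same examples. The cost is a temporary rise in the training loss, whose necessary size is given by Theorem 3.

Our procedure solves a least squares problem in order to choose the permutation. The results therefore describe what an order can achieve, and they do not claim a saving in total computation. They determine exponents and leave constants and logarithms open. Non-Gaussian features, and noisy labels with small batches, are natural next cases.

## Appendix A: SGD on Filtered Data

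Write $\Delta=w-w^*$. A subscript such as $\le k$ or $(B,k]$ restricts a vector to those coordinates. We repeatedly use the conditional Markov inequality in the following form: if $X\ge0$ and $\mathbb E[X\mid\mathcal F]\prec Y$, then $X\prec Y$.

### A.1 Filters

Extend the sample to an infinite i.i.d. stream and read it from the start. A *filter* is a function $\varphi(\psi)\in[0,1/4]$. To fill the next place in the order, we read examples and accept each with probability $\varphi(\psi)$, until one is accepted. The filter may depend on previously accepted examples. It may not depend on rejected examples or on the candidate's label.

Given the past, the density of $j$ rejections followed by an acceptance is $\varphi(\psi_{j+1})\prod_{i\le j}(1-\varphi(\psi_i))$. All densities here are relative to the data law. This factorization gives two facts.

**(F1)** Given the earlier accepted examples, the next one has density $\varphi/\mathbb E\varphi$. The expected number of examples read to find it is $1/\mathbb E\varphi$.

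**(F2)** Given all accepted examples and all waiting times, the other examples are independent. Each rejected example has the density $(1-\varphi)/(1-\mathbb E\varphi)$ of the filter that rejected it. Unread examples have the data law.

Let $\Sigma_k$ be the leading $k\times k$ block of $\Sigma$. Call $\Gamma$ *admissible* if it is obtained by replacing $\Sigma_k$ with a positive definite $\Gamma_k\preceq\Sigma_k$. The filter

$$\varphi(\psi)=\tfrac14\exp\left(-\tfrac12\psi_{\le k}^\top(\Gamma_k^{-1}-\Sigma_k^{-1})\psi_{\le k}\right),\qquad \mathbb E\varphi=\tfrac14\left(\frac{\det\Gamma_k}{\det\Sigma_k}\right)^{1/2},\tag{2}$$

produces features with law $\mathcal N(0,\Gamma)$.

### A.2 Three Lemmas

The first lemma is an inequality form of the Gaussian recursion of Bordelon and Pehlevan (2022).

**Lemma A.1.** *Run SGD on i.i.d. features $\mathcal N(0,\Gamma)$ with $\Gamma$ admissible. Start from a fixed error $\Delta_0=u+R$ with $\|u\|,\|R\|_\Sigma<\infty$, and put $\ell_s=\mathbb E\|\Delta_s\|_\Gamma^2$. Then $\Delta_n=(I-\eta\Gamma)^n\Delta_0+Z$, where $\mathbb EZ=0$ and*

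$$\mathrm{Cov}\,Z\preceq\frac{2\eta^2}{m}\sum_{s<n}(\ell_s+\sigma^2)\,\Gamma(I-\eta\Gamma)^{2(n-1-s)}\preceq\frac{2\eta^2}{m}\sum_{s<n}(\ell_s+\sigma^2)\,\Sigma.\tag{3}$$

*Moreover,*

$$\ell_s\lesssim\frac{\|u\|^2}{s+1}+\|R\|_\Sigma^2+\frac{\sigma^2}{m}.\tag{4}$$

*Proof.* By Wick's formula, a single gradient at $\Delta$ has mean $\Gamma\Delta$ and covariance

$$(\|\Delta\|_\Gamma^2+\sigma^2)\Gamma+\Gamma\Delta\Delta^\top\Gamma\preceq2(\|\Delta\|_\Gamma^2+\sigma^2)\Gamma .$$

The centered batch gradients are martingale differences, which proves (3). It follows that

$$\ell_n\le F_n+\frac1m\sum_{s<n}H_{n-1-s}(\ell_s+\sigma^2),$$

where $F_n=\|(I-\eta\Gamma)^n\Delta_0\|_\Gamma^2$ and $H_n=2\eta^2\mathrm{Tr}[\Gamma^2(I-\eta\Gamma)^{2n}]$. Both sequences are nonincreasing, and $\sum_nH_n\le2\eta\,\mathrm{Tr}\,\Gamma\le1/2$.

By linearity of SGD, we may treat $R$, the label noise and $u$ separately. For $R$ alone, induction gives $\ell_n\le2\|R\|_\Sigma^2$. For the noise alone, it gives $\ell_n\le\sigma^2/m$.

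For $u$ alone, $\sum_nF_n\le\|u\|^2/\eta$, so $\sum_n\ell_n\le2\|u\|^2/\eta$. Monotonicity gives $(n+1)F_n\le\|u\|^2/\eta$ and $(n+1)H_n\le1/2$. Writing $n+1=(s+1)+(n-s)$ inside the sum, we obtain

$$(n+1)\ell_n\le\frac{\|u\|^2}{\eta}+\frac12\max_{s<n}(s+1)\ell_s+\frac12\sum_s\ell_s .$$

Hence $(n+1)\ell_n\le4\|u\|^2/\eta$. ∎

The second lemma provides the coupling between modes.

**Lemma A.2.** *Let $V\ne0$ be supported on $[B,k]$, and let $\kappa=\lambda_B/4$. If $\kappa\|\Sigma^{-1/2}V\|^2\le\|V\|^2/2$, then*

$$\Gamma=\Sigma-\frac{hh^\top}{\langle h,V\rangle},\qquad h=(\Sigma-\kappa I)V,$$

*is admissible, $\Gamma V=\kappa V$, and $\det\Gamma_k/\det\Sigma_k\ge1/8$.*

*Proof.* Expanding both terms gives

$$\langle h,V\rangle-\|\Sigma^{-1/2}h\|^2=\kappa\|V\|^2-\kappa^2\|\Sigma^{-1/2}V\|^2\ge\kappa\|V\|^2/2.$$

In particular $0<\langle h,V\rangle\le\lambda_B\|V\|^2$. The matrix $\Sigma_k^{-1/2}\Gamma_k\Sigma_k^{-1/2}$ has a single eigenvalue different from $1$, namely

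$$1-\frac{\|\Sigma^{-1/2}h\|^2}{\langle h,V\rangle}\ge\frac{\kappa}{2\lambda_B}=\frac18 .$$

Finally, $\Gamma V=\Sigma V-h=\kappa V$. ∎

The third lemma controls the postponed examples. It uses the potential argument of Cesa-Bianchi et al. (1996).

**Lemma A.3.** *Suppose each feature vector in a batch has either an admissible Gaussian law or a rejection law from (F2). For fixed $R$ and $u$, let $r_\mu=\langle\psi_\mu,R+u\rangle$ and $u'=u-\frac\eta m\sum_\mu r_\mu\psi_\mu$. Then*

$$\mathbb E\|u'\|^2+\frac{\eta}{2m}\sum_\mu\mathbb Er_\mu^2\le\|u\|^2+3\eta\|R\|_\Sigma^2 .$$

*Adding independent label noise to the update raises $\mathbb E\|u'\|^2$ by at most $\eta\sigma^2/m$.*

*Proof.* The batch update is an average of single-example updates. By convexity, it suffices to prove the inequality for $m=1$.

For an admissible Gaussian law, $\mathbb E[\|\psi\|^2r^2]\le3\,\mathrm{Tr}\,\Sigma\;\mathbb Er^2$. A rejection density is at most $4/3$, and the ratio of its supremum to its infimum is also at most $4/3$. In both cases, therefore,

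$$\eta\,\mathbb E[\|\psi\|^2r^2]\le4\eta\,\mathrm{Tr}\,\Sigma\;\mathbb Er^2\le\mathbb Er^2,\qquad \mathbb E\langle\psi,R\rangle^2\le\tfrac43\|R\|_\Sigma^2 .$$

Insert these bounds into

$$\|u'\|^2=\|u\|^2-2\eta r^2+2\eta r\langle\psi,R\rangle+\eta^2r^2\|\psi\|^2$$

and use $2r\langle\psi,R\rangle\le r^2/2+2\langle\psi,R\rangle^2$. This proves the inequality. Independent centered noise adds at most $\frac43\eta^2\sigma^2\,\mathrm{Tr}\,\Sigma/m$. ∎

## Appendix B: Construction of the Order

Assume $t/\log T\to\infty$. Fix $\omega\in(\theta/b,1)$ and $\varepsilon>0$ with $\omega\le1-2\varepsilon$. If $\theta>0$, require also $\varepsilon<\theta$. Set

$$k=\lfloor T^\omega\rfloor,\qquad B=\begin{cases}1,&\theta=0,\\ \lceil(tT^{-\varepsilon})^{1/b}\rceil,&\theta>0,\end{cases}\qquad \kappa=\lambda_B/4 .$$

Then $B<k$ for large $T$, and

$$\lambda_kt\to0,\qquad 1/t\lesssim\kappa\prec T^\varepsilon/t,\qquad \kappa k/m\prec T^{-\varepsilon}.\tag{5}$$

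Define

$$\delta^2=k^{1-a}+\frac{\sigma^2\kappa k}{m},\qquad X^2=1+\frac{\delta^2}{\lambda_k^2},$$

$$A^2=1+\sigma^2t+T^\varepsilon\kappa X^2,\qquad D^2=\delta^2+\frac{\sigma^2+k\lambda_k^2A^2}{m}.$$

Here $A$ is the size to which we amplify the error, and $D^2$ is the loss we aim for.

**Proposition B.1.** *The procedure below produces an order with $L(\pi)\prec D^2$. If $\sigma=0$, then also $S(\pi)\prec A^2$.*

We first record some consequences of the power laws. We have $\sum_{j\le k}v_j^2/\lambda_j\prec1+k^{1+2b-a}$ and $\sum_{j\le k}v_j^2\prec1+k^{1+b-a}$. Together with (5) and $k\lambda_k\lesssim1$, these give

$$\|\Sigma^{-1/2}w^*_{\le k}\|\prec X,\qquad \frac{\delta^2}{\lambda_k}\lesssim\kappa X^2\le T^{-\varepsilon}A^2,\qquad \|w^*_{\le k}\|\prec A,\qquad tD^2\lesssim A^2.\tag{6}$$

The procedure has a bounded number of stages, each with one filter. Call $Z$ a *fluctuation of size $A'$* if it is conditionally centered, with conditional covariance at most $Y\Sigma/m$ for some $Y\prec A'^2$. For $A'\le A$ and any deterministic index $j$, Markov's inequality and (5) give

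$$Z_j^2\prec\frac{\lambda_jA'^2}{m},\qquad \|Z\|\prec A',\qquad \kappa\|\Sigma^{-1/2}Z_{\le k}\|^2\prec T^{-\varepsilon}A'^2,\qquad \|Z_{>k}\|_\Sigma\prec D.\tag{7}$$

### B.1 Amplification

Let $M=\max\{4,(\log T)^{2/3}/m\}$. Use the filter

$$\varphi=\tfrac14\mathbf 1\{M\le\eta\psi_1^2\le M+1\},$$

where $\psi_1$ is the first coordinate. Its acceptance probability is at least $e^{-O(M)}$.

Let $g_s+1$ be the average of $\eta\psi_1^2$ over batch $s$, so that $g_s\in[M-1,M]$. Put $G_n=\prod_{s<n}g_s$, and stop at the first $n$ with $G_n\ge A$. Then $n\lesssim\log T$ and $G_n\le MA$.

Condition on the first coordinates of the accepted examples. This fixes $n$ and all $g_s$, and leaves the other coordinates independent and Gaussian. Put

$$p_s=\mathbb E\Delta_{s,1}^2,\qquad q_s=\eta\left(\mathbb E\|\Delta_{s,>1}\|_\Sigma^2+\sigma^2\right).$$

The expected loss on batch $s$ is $\bar\ell_s=((g_s+1)p_s+q_s)/\eta$.

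One step multiplies $\Delta_1$ by $-g_s$ and adds a martingale difference of variance $(g_s+1)q_s/m$. It multiplies $\Delta_{>1}$ by $I-\eta\Sigma$ and adds a martingale difference whose covariance, by Wick's formula, is at most $2\eta^2\bar\ell_s\Sigma/m$. Since $2\eta^2\mathrm{Tr}\,\Sigma^2\le1/8$,

$$p_{s+1}=g_s^2p_s+\frac{(g_s+1)q_s}{m},\qquad q_{s+1}\le q_s+\frac{(g_s+1)p_s+q_s}{8m}.$$

Let $P_s=p_s/G_s^2$ and $Q_s=q_s/G_s^2$. Using $g_s\ge3$ and $(g_s+1)/g_s^2\le2/M$, we find

$$0\le P_{s+1}-P_s\le\frac{2Q_s}{mM},\qquad Q_{s+1}\le\frac{Q_s}{8}+\frac{P_s}{4mM}.$$

Summing these inequalities gives

$$0\le P_n-v_1^2\lesssim\frac1{mM}+\frac{nP_n}{(mM)^2}.$$

Because $mM\ge(\log T)^{2/3}$, it follows that $P_n\to v_1^2$ and $Q_s\lesssim1$.

The mean of $\Delta_{n,1}/G_n$ is $\pm v_1\neq0$, so its variance tends to zero. Hence $A\prec|\Delta_{n,1}|\prec A$. Also $\sum_{s<n}\bar\ell_s\lesssim MG_n^2\prec A^2$. On the coordinates $j>1$, the error is therefore $-(I-\eta\Sigma)^nw^*$ plus a fluctuation of size $A$.

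### B.2 Transfer

Put $B_0=1$. If $\theta=0$, put $J=0$. Otherwise put $J=\lceil1/\varepsilon\rceil$ and $B_i=\lceil B^{i/J}\rceil$. We run $J$ transfer stages and claim that after stage $i$,

$$\|\Delta_{\le k}\|\prec A,\qquad \|\Delta_{>k}\|_\Sigma\prec D,\qquad |\Delta_{B_i}|\succ A,\tag{8}$$

$$|\Delta_j|\le|v_j|+\sum_l|Z^{(l)}_j|\quad\text{for all }j>B_i.\tag{9}$$

Here the $Z^{(l)}$ are fluctuations of size $A$, one for each stage so far. Section B.1, with (6) and (7), proves the claim for $i=0$.

In stage $i\ge1$, let $\Gamma$ agree with $\Sigma$ except on the coordinates $B_{i-1}$ and $B_i$, where it equals

$$\lambda_{B_i}\begin{pmatrix}3/4&-1/4\\-1/4&3/4\end{pmatrix}.$$

This block has eigenvalues $\lambda_{B_i}/2$ and $\lambda_{B_i}$, so $\Gamma$ is admissible. By (2), the acceptance probability is of order $(\lambda_{B_i}/\lambda_{B_{i-1}})^{1/2}\gtrsim T^{-\varepsilon/2}$. Run $n=\lceil1/(\eta\lambda_{B_i})\rceil\lesssim tT^{-\varepsilon}$ steps.

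Apply Lemma A.1 conditionally on the earlier stages, with $u=\Delta_{\le k}$ and $R=\Delta_{>k}$. By (4), (6) and (8),

$$\sum_{s<n}(\ell_s+\sigma^2)\prec A^2+tD^2+t\sigma^2\prec A^2.\tag{10}$$

The stage thus adds a fluctuation of size $A$. The mean map $(I-\eta\Gamma)^n$ is a contraction and is diagonal outside the chosen block. This preserves (9) and the first two bounds in (8).

The off-diagonal entry of the mean map tends to $(e^{-1/2}-e^{-1})/2>0$. So the old coordinate $B_{i-1}$ contributes an amount $\succ A$ to the new coordinate $B_i$. The power law gives $v_j^2\lesssim\|w^*_{\le k}\|^2/j$ for $j\le k$, and $\lambda_j\lesssim1/j$. By (7) and (9), the old coordinate $B_i$ and the new fluctuation contribute only $\prec AB_i^{-1/2}$. Since $B_i$ grows as a positive power of $T$, the third bound in (8) follows.

### B.3 Estimation

Run $n=\lceil1/\kappa\rceil$ steps with $\Gamma=\Sigma$. Bound (10) holds again. The mean of coordinate $B$ is multiplied by $(1-\eta\lambda_B)^n\gtrsim1$, and its fluctuation satisfies $Z_B^2\prec T^{-\varepsilon}A^2$. Thus (8) and (9) persist with $B_i=B$.

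This stage uses $n_0=mn\gg k$ examples. Let $\hat w$ be the least squares fit of their labels on their first $k$ coordinates, and let $d=\hat w-w^*_{\le k}$. The omitted coordinates act as independent Gaussian label noise. A standard $k$-dimensional Wishart matrix with $n_0$ degrees of freedom has expected inverse $I/(n_0-k-1)$, so

$$\mathbb E\|d\|_\Sigma^2=\frac{k\,(\sigma^2+\|w^*_{>k}\|_\Sigma^2)}{n_0-k-1}\lesssim\delta^2 .$$

We have $\|d\|^2\le\|d\|_\Sigma^2/\lambda_k$ and $\|\Sigma^{-1/2}d\|^2\le\|d\|_\Sigma^2/\lambda_k^2$. By (6),

$$\|d\|^2+\kappa\|\Sigma^{-1/2}d\|^2\prec T^{-\varepsilon}A^2.\tag{11}$$

Split the current error as $\Delta=U_0+R_0$, where

$$U_0=w_{\le k}-\hat w=\Delta_{\le k}-d,\qquad R_0=\Delta_{>k}+d .$$

The procedure can compute $U_0$. The remainder satisfies $\|R_0\|_\Sigma\prec D$.

### B.4 Contraction

Let $A_i=AT^{-i\varepsilon/4}$. We construct computable vectors $U_i$, supported on $[1,k]$, such that

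$$\|U_i\|\prec A_i,\qquad |(U_i)_B|\succ A_i,\qquad \kappa\|\Sigma^{-1/2}(U_i)_{(B,k]}\|^2\prec T^{-\varepsilon/2}A_i^2.\tag{12}$$

For $i=0$, this follows from (6)–(9) and (11).

Given $U_i$, let $V=(U_i)_{[B,k]}$. By (12), $\kappa\|\Sigma^{-1/2}V\|^2=(1/4+o(1))V_B^2$ in probability. Lemma A.2 therefore applies with probability tending to one, and we use its covariance $\Gamma$. On the exceptional event we use $\Sigma$. In both cases the acceptance probability is bounded below by a constant.

Run $n$ steps, where $n\asymp\log T/\kappa$ is the least integer with $(1-\eta\kappa)^n\le T^{-\varepsilon/4}$. Let $\Pi$ be the product of the maps $I-\frac\eta m\sum_\mu\psi_\mu\psi_\mu^\top$ over these steps. Define

$$U_{i+1}=(\Pi U_i)_{\le k},\qquad R_{i+1}=(\Pi U_i)_{>k}.$$

Lemma A.1, applied with $u=U_i$, $R=0$ and no label noise, gives

$$\Pi U_i=(I-\eta\Gamma)^nU_i+Z,\qquad \ell_s\lesssim\|U_i\|^2/(s+1).$$

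So $Z$ is a fluctuation of size $A_i$. The matrix $\Gamma$ is block diagonal over three ranges of coordinates, which we check in turn.

*Coordinates $j>k$.* Here $R_{i+1}=Z_{>k}$, so $\|R_{i+1}\|_\Sigma\prec D$.

*Coordinates $B\le j\le k$.* The mean is $(1-\eta\kappa)^nV$, with $(1-\eta\kappa)^n\asymp T^{-\varepsilon/4}$. By (7),

$$\|Z_{[B,k]}\|^2\le4\kappa\|\Sigma^{-1/2}Z_{\le k}\|^2\prec T^{-\varepsilon}A_i^2=T^{-\varepsilon/2}A_{i+1}^2 .$$

This proves the last two bounds in (12) for $i+1$, and the first bound on this range.

*Coordinates $j<B$.* Here $\lambda_j\ge4\kappa$, so $(1-\eta\lambda_j)^n\le(1-\eta\kappa)^{4n}\le T^{-\varepsilon}$. The mean therefore has norm at most $T^{-\varepsilon}\|U_i\|$. Splitting the first sum in (3) at $s=n/2$ bounds the conditional variance by

$$\mathrm{Var}\,Z_j\lesssim\frac{\|U_i\|^2}{m}\left(\lambda_jT^{-\varepsilon}\log T+\frac1n\right).$$

Since $B/(mn)\lesssim\kappa k/m$, summing over $j<B$ gives $\|Z_{<B}\|^2\prec T^{-\varepsilon}A_i^2$. This completes the induction.

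Stop at the first index $i_*$ with $A_{i_*}\le T^{-a}$. The number $i_*$ is bounded, because $A$ is at most a fixed power of $T$. We then have $\|U_{i_*}\|_\Sigma\prec D$.

### B.5 The Remaining Examples

We first count the examples read, using (F1).

- If $\theta>0$, amplification reads $mT^{o(1)}$ examples in expectation. Transfer reads $O(T^{1-\varepsilon/2})$, and the later stages read $O(T^{1-\varepsilon}\log T)$.
- If $\theta=0$, then $M=4$ and $J=0$. All acceptance probabilities are bounded below, and the expected total is $O(m\log T)$.

In both cases the expected total is $o(T)$. The event $\mathcal G$ that at most $T/2$ examples are read therefore has probability tending to one.

On $\mathcal G$, the order consists of the accepted batches, then all rejected examples, then the unread examples among the first $T$. This is a permutation of the original sample. Off $\mathcal G$, we output any order.

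By linearity, the final error is a sum of boundedly many terms. They are the evolved remainders $R_0,\dots,R_{i_*}$, the evolved vector $U_{i_*}$, and the response to label noise received after Section B.3.

Let $R$ be one of $R_0,\dots,R_{i_*},U_{i_*}$, and condition on the examples accepted up to its creation. Write its later value as $R+u$, with $u=0$ initially. Apply Lemma A.3 to the subsequent accepted batches, using (F1). Then condition as in (F2), which determines $\mathcal G$, and apply the lemma to the batches that contain a rejected example. There are at most $t$ such steps in all, so

$$\mathbb E\big[\|u\|^2\mathbf 1_{\mathcal G}\big]\lesssim t\|R\|_\Sigma^2 .$$

At least $t/2-1$ batches remain, and they consist of independent examples with the data law. By (4), the final test loss of this term is $\prec\|R\|_\Sigma^2\prec D^2$.

For the response to label noise, the same argument gives $\mathbb E[\|u\|^2\mathbf 1_{\mathcal G}]\lesssim t\sigma^2/m$. Its final loss is therefore $\prec\sigma^2/m$. The triangle inequality now gives $L(\pi)\prec D^2$.

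Finally, let $\sigma=0$. The training loss accumulated in Sections B.1–B.3 is $\prec A^2$. In Section B.4, the vector $U_i$ contributes $\prec A_i^2$. By Lemma A.3 and (4), each term $R$ contributes $\prec tD^2\lesssim A^2$. Hence $S(\pi)\prec A^2$.

Beyond running SGD, the procedure uses one least squares fit and polynomially many operations on $k$-dimensional vectors and matrices. It never uses $w^*$. This proves Proposition B.1. ∎

## Appendix C: Proofs of the Upper Bounds

For $\sigma=0$, the definitions and (5) give

$$A^2\prec1+T^{2\varepsilon-\theta+\omega b(2-\beta)_+}.\tag{13}$$

Using $\omega+2\varepsilon\le1$, we obtain

$$D^2\prec T^{-\omega(a-1)}+T^{-\omega(2b-1)-(1-\theta)}+T^{-\omega\min(a-1,2b)}\prec T^{-\omega\gamma_0}.\tag{14}$$

**Theorem 1.** Take $\omega=1-2\varepsilon$ in (14), with $\varepsilon$ small.

**Theorem 2(i).** Apply Theorem 1 with $t=\lceil\log^2T\rceil$, leaving out fewer than $t$ examples if divisibility requires it. The resulting iterate lies in the span.

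**Theorem 3.** Let

$$\omega_*=\min\left\{1,\frac{\theta+\rho}{b(2-\beta)_+}\right\}.$$

The hypothesis on $\rho$ gives $\rho>0$ and $\omega_*>\theta/b$. Choose $\omega\in(\theta/b,\omega_*)$ and then $\varepsilon$ small. By (13), $S(\pi)\le T^\rho$ with probability tending to one. By (14), every exponent below $\omega_*\gamma_0$ is attained.

It remains to check that $\omega_*\gamma_0=\gamma(\rho)$. If $\omega_*=1$, the first entry in $\gamma(\rho)$ is at least $a-1$, so $\gamma(\rho)=\gamma_0$. If $\omega_*<1$, then $2b-(a-1)=b(2-\beta)>\theta$. In that case $\gamma_0=a-1$ and $\omega_*\gamma_0=(\theta+\rho)\beta/(2-\beta)=\gamma(\rho)$.

**Theorem 4.** Take $\omega=1/a>\theta/b$ and $\varepsilon$ small, so that $k^{1-a}\asymp k/T\asymp T^{-(a-1)/a}$. Then $\delta^2\prec T^\varepsilon k/T$. The condition $\theta\le1/a$ gives $\sigma^2/m\prec k/T$. Since $\lambda_kt\lesssim1$ and $\lambda_kX\lesssim1$,

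$$\frac{k\lambda_k^2A^2}{m}\prec\frac kT\left(\lambda_k^2t^2+T^{2\varepsilon}\lambda_k^2X^2\right)\prec T^{2\varepsilon}\frac kT .$$

Thus $D^2\prec T^{2\varepsilon-(a-1)/a}$. ∎

## Appendix D: Proofs of the Lower Bounds

Let $\sigma=0$, and take an i.i.d. pool of at most $T^K$ examples. We use two standard Gaussian bounds (Gordon, 1985; Davidson and Szarek, 2001). Each fails with probability at most $e^{-x^2/2}$.

- A standard Gaussian $p\times q$ matrix with $p\ge q$ has least singular value at least $\sqrt p-\sqrt q-x$.
- A matrix with $q$ i.i.d. $\mathcal N(0,\Lambda)$ columns has operator norm at most $\sqrt{\mathrm{Tr}\,\Lambda}+\|\Lambda\|^{1/2}(\sqrt q+x)$.

Consider $w=\sum_i\alpha_i\psi_i$, where $i$ indexes the pool and $\alpha$ has at most $T$ nonzero entries. Each bound below holds with probability tending to one, simultaneously for all such $\alpha$. The final iterate of every order has this form, with

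$$\|\alpha\|^2=\eta^2S(\pi)/m.\tag{15}$$

**Small coefficients cannot fit the tail.** Fix a deterministic $k\ge0$, and let $\tau_k=\|w^*_{>k}\|_\Sigma$. Each variable $\langle\psi_i,\Sigma w^*_{>k}\rangle$ is a centered Gaussian with variance at most $\lambda_{k+1}^2\tau_k^2$. All of them are therefore bounded in absolute value by $\lambda_{k+1}\tau_k\log T$. Pairing $w^*-w$ with $\Sigma w^*_{>k}$ and applying Cauchy–Schwarz gives

$$\sqrt{L(w)}\ge\tau_k-\lambda_{k+1}\sqrt T\,\|\alpha\|\log T.\tag{16}$$

**The span cannot fit modes beyond $T$.** Let $N=\lceil T\log^2T\rceil$. On the coordinates $(N,2N]$, let $f=\Sigma^{-1/2}w^*$, and let $W$ have columns $\Sigma^{-1/2}\psi_i$. Then $W$ is a standard Gaussian matrix, and

$$L(w)\ge\lambda_{2N}^2\|f-W\alpha\|^2 .$$

The component of each column along $f$ is at most $\log T$ in absolute value. So the component of $W\alpha$ along $f$ is at most $\sqrt N\|\alpha\|$.

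On $f^\perp$, any $T$ given columns have least singular value at least $\sqrt N/2$, except with probability $e^{-N/32}$. There are at most $e^{KT\log T}$ choices of columns, so this holds for all of them. Therefore

$$\|f-W\alpha\|^2\ge\big(\|f\|-\sqrt N\|\alpha\|\big)_+^2+\tfrac14N\|\alpha\|^2\gtrsim\|f\|^2+N\|\alpha\|^2 .$$

By the power laws,

$$L(w)\gtrsim N^{1-a}+N^{1-2b}\|\alpha\|^2.\tag{17}$$

**Theorem 2(i).** Suppose $L(w)\le\tau_0^2/4$, since otherwise there is nothing to prove. Then (16) with $k=0$ gives $\|\alpha\|^2\gtrsim1/N$. By (17), $L(w)\gtrsim N^{1-a}+N^{-2b}$.

**Theorem 1.** If $a-1\le2b-\theta$, inequality (17) suffices. Otherwise $a-1>b$, so $\|w^*\|<\infty$. Since $b<2b-\theta$, we need only consider orders with $L(\pi)\le T^{-b}$.

Each step decreases $\|\Delta\|^2$ by at most $2\eta$ times its batch loss. Hence

$$\|w^*\|^2\le\|\Delta_t\|^2+2\eta S(\pi).$$

Let $j=\lceil T^{1/b}\rceil$. Then $\|\Delta_{t,\le j}\|^2\le L(\pi)/\lambda_j=o(1)$ and $\|w^*_{>j}\|=o(1)$. Apply the operator norm bound with $x=\sqrt T\log T$, and take a union bound over the choice of columns. This gives $\|w_{t,>j}\|\lesssim\|\alpha\|\log T$.

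Combining these estimates with (15), we find $\|w^*\|^2\lesssim o(1)+S(\pi)\log^2T$. Thus $S(\pi)\gtrsim\log^{-2}T$. By (15) and (17),

$$L(\pi)\succ T^{1-2b}/m\succ T^{\theta-2b}.$$

**Theorem 3.** Only the first entry of $\gamma(\rho)$ remains, so let $\beta<2$. Let $\rho\ge0$ and $S(\pi)\le T^\rho$. By (15), $T\|\alpha\|^2\le T^{\theta+\rho+o(1)}$.

Take $k=\lceil T^\omega\rceil$ with $\omega b(2-\beta)>\theta+\rho$. Since $\tau_k^2/\lambda_{k+1}^2\asymp T^{\omega b(2-\beta)}$, the first term in (16) dominates. Hence $L(\pi)\gtrsim T^{-\omega b\beta}$. Letting $\omega$ decrease to its threshold gives

$$L(\pi)\succ T^{-(\theta+\rho)\beta/(2-\beta)}.\tag{18}$$

**Theorem 2(ii).** With probability tending to one, all $\|\psi_i\|$ and $|y_i|$ are at most $\log T$. For every order,

$$1+\|w_{s+1}\|\le(1+\eta\log^2T)(1+\|w_s\|).$$

When $t=o(\log T/\log\log T)$, it follows that

$$S(\pi)\le t\log^2T\,(1+\eta\log^2T)^{2t}=T^{o(1)}.$$

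Apply (18) with $\theta=0$ and $\rho\downarrow0$.

**Orders without overshoot.** Let $\beta<1$, and suppose every batch satisfies $\eta\|\frac1m\sum_\mu\psi_\mu\psi_\mu^\top\|_{\rm op}\le1$. Then $\eta\|\frac1m\sum_\mu r_\mu\psi_\mu\|^2\le\frac1m\sum_\mu r_\mu^2$.

Put $j=\lceil t^{1/b}\rceil$ and $u_s=w_s-w^*_{\le j}$. The expansion in Lemma A.3 now gives the deterministic inequality

$$\|u_{s+1}\|^2\le\|u_s\|^2-\frac{\eta}{2m}\sum_\mu r_{s,\mu}^2+2\eta\max_i\langle\psi_i,w^*_{>j}\rangle^2 .$$

Summing over $s$ yields $S(\pi)\prec\|w^*_{\le j}\|^2+t\tau_j^2\asymp t^{1-\beta}$. Inequality (18) with $\rho\downarrow\theta(1-\beta)$ then gives $L(\pi)\succ t^{-\beta}$. ∎
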